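\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cW{\mathcal{W}}
\def\cZ{\mathcal{Z}}
\def\bR{{\mathbb R}}
\def\tF{\widetilde{\mathcal{F}}}
\DeclareMathOperator{\fas}{fas}

\begin{document}

\title{Bounding the core beyond distributive lattices:\\
universality of regular set systems and antimatroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When only some coalitions are feasible, the core of a game can be unbounded.
Grabisch asked for the fewest core inequalities that must be turned into
equalities to bound it, and solved the problem on distributive lattices. We
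treat the two other families he considered. Regular set systems are universal:
every pointed rational polyhedral cone is linearly isomorphic to the recession
cone of the core on a regular union of three chains, and the minimization
problem for any such cone reduces to these systems with the same optimum. This
disproves the claim that regular systems reduce to distributive lattices. Two
chains are not universal, but already give an NP-hard feedback arc set problem.
On weakly union-closed systems, a nested collection of equalities bounds the
core as soon as it excludes unlimited transfers between two players, and we
find a smallest such collection, if one exists, in polynomial time. Without
nestedness this criterion fails completely: on an antimatroid, two equalities
can exclude all transfers and leave any prescribed pointed rational cone. The
general minimization problem also reduces to antimatroids. Finally, for regular
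systems and nested collections, we characterize when the restricted core always
lies in the restricted Weber set.
\end{abstract}

\section{Introduction}
The core of a cooperative game consists of the ways of sharing the total worth
that give each coalition at least what it can obtain alone. If every coalition
can form, it is a polytope. In many applications, hierarchies or communication
constraints rule some coalitions out. This has led to games on distributive
lattices \cite{fake}, convex geometries \cite{bile}, antimatroids \cite{anti},
and weakly union-closed, or union stable, systems \cite{union}; see
\cite{survey} for a survey. On such structures the core may contain arbitrarily
large payoffs. Derks and Reijnierse \cite{dere} characterized the systems on
which this happens.

Grabisch and Xie \cite{grxi} proposed to remove these payoffs by requiring some
coalitions to receive exactly their worth. Grabisch \cite{gra} calls a
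collection of coalitions \emph{normal} if this makes the core bounded, and asks
for a smallest normal collection on an arbitrary set system $\cF$. On a
distributive lattice, the directions of unboundedness are generated by
transfers from one player to another \cite{tom}, and the answer is the height
of the hierarchy of players \cite{gra}. This case was developed further by
Grabisch and Sudh\"olter \cite{grsu}. For other systems, the approach of
\cite{gra} is to pass to the closure $\tF$ of $\cF$ under union and
intersection. That paper asserts that the rays of the core are unchanged when
$\cF$ is regular, gives a sufficient condition for this when $\cF$ is weakly
union-closed, and leaves open whether $\cF$ can need more equalities than
$\tF$. The underlying question is the following: \emph{How much of the theory
for distributive lattices survives on regular and on weakly union-closed
systems?}

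We answer it for both families. Let $\nu(\cF)$ be the least size of a normal
collection.
\begin{itemize}
\item For regular systems, the closure does not even determine whether the core
is bounded. Regular unions of three chains, with closure $2^N$, realize every
pointed rational polyhedral cone, and they reproduce exactly the minimum number
of equalities for any such cone (Theorem~\ref{th:three}). In particular the
assertion of \cite{gra} on regular systems is false. Three chains are
necessary: two chains give only cones of circulations, although computing $\nu$
is then already NP-hard (Theorem~\ref{th:two}).
\item For weakly union-closed systems, the criterion for lattices survives for
nested collections: such a collection is normal for $\cF$ if and only if it is
normal for $\tF$ (Theorem~\ref{th:rigid}). A smallest nested one can be found
in polynomial time (Theorem~\ref{th:algo}).
\item Two equalities that are not nested bring universality back, even on
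antimatroids, which belong to both families. Antimatroids whose closure needs
at most one equality reproduce the optimum of any pointed system of $m$
rational inequalities, up to an additive $O(\sqrt m)$ (Theorem~\ref{th:anti}).
\end{itemize}
Consequently, on three chains and on antimatroids, the problem is as hard as
minimizing the number of violated inequalities in an arbitrary strict linear
system (Corollary~\ref{cor:gen}). We also settle, for regular systems and
nested collections, the question of \cite{gra} on the inclusion of the
restricted core in the restricted Weber set (Theorem~\ref{th:weber}).

Some ideas come from other areas. The model for our universality statements is
the theorem of De Loera and Onn on three-way transportation polytopes
\cite{deon}, from which we take the binary expansion of coefficients. The jump
from two chains to three parallels the jump from two directions to three in
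discrete tomography \cite{ggp}, and our construction can be read as a planar
configuration with zero line sums in three directions. In discrete geometry,
$\nu$ is the codegree of a point configuration, and its duality with halfspace
depth is known \cite{nipa}.

Section~\ref{sec:prel} gives the definitions and a normal form for linear
inequalities. Section~\ref{sec:reg} deals with regular systems,
Section~\ref{sec:wuc} with weakly union-closed systems and antimatroids, and
Section~\ref{sec:gen} draws the consequences for the general problem. In
algorithmic statements, a set system is given by the list of all its members.
We sometimes write $123$ for $\{1,2,3\}$.

\section{Preliminaries}\label{sec:prel}
\subsection{Games and normal collections}
A \emph{set system} on a set $N$ of $n$ players is a family $\cF\subseteq 2^N$
containing $\emptyset$ and $N$. Its members are called \emph{feasible}. A
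\emph{game} is a map $v:\cF\to\bR$ with $v(\emptyset)=0$. Put
$x(S):=\sum_{i\in S}x_i$. For $\cN\subseteq\cF$, the \emph{restricted core} is
\[
\cC_\cN(v):=\{x\in\bR^N\mid x(S)\geq v(S)\ \forall S\in\cF,\quad
x(S)=v(S)\ \forall S\in\cN\cup\{N\}\}.
\]
The core $\cC(v)$ is the case $\cN=\emptyset$. A nonempty restricted core has
recession cone $\cC_\cN(0)$, so $\cN$ is called \emph{normal} if
$\cC_\cN(0)=\{0\}$. It is \emph{nested} if it is a chain under inclusion. The
least size of a normal collection is $\nu(\cF)$, taken to be infinite if there
is none.

Write $i\leq j$ if every feasible set containing $j$ contains $i$. As in
\cite{gra}, we assume throughout that no two players belong to exactly the same
feasible sets; otherwise no normal collection exists. Then $(N,\leq)$ is a
poset, and $\tF$ is the lattice of its downsets. For $i\neq j$, the vector
$1_i-1_j$ lies in $\cC(0)$ if and only if $i<j$. We call it then a
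\emph{transfer}, and say that $S$ \emph{kills} it if $i\in S$ and $j\notin S$.
A normal collection must kill all transfers. On $\tF$ this is also sufficient,
and $\nu(\tF)$ is the height of $(N,\leq)$, that is, the largest number of
strict inequalities in a chain \cite{gra}.

\subsection{Main families of set systems}
A set system is \emph{regular} if each of its maximal chains has $n+1$ members.
Such a chain is the family of prefixes of a linear order on $N$. The
\emph{width} of $\cF$ is the largest number of pairwise incomparable members.
By Dilworth's theorem, a regular system has width at most $w$ if and only if it
is a union of $w$ maximal chains.

A family is \emph{weakly union-closed} if it contains the union of any two
members that intersect. Every union of members is then a disjoint union of
members.

A \emph{convex geometry} \cite{edja} is a set system closed under intersection
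in which every member other than $N$ can be enlarged by one player. The
complements of its members form an \emph{antimatroid}. Both are regular: if
$S\subset T$ in a convex geometry, enlarge $S$ to $N$ one player at a time and
intersect with $T$. Antimatroids are closed under union. Complementation
replaces $x$ by $-x$ in the recession cones and reverses $\leq$, so it
preserves $\nu$.

\subsection{Systems of linear inequalities}
A \emph{pointed family} is a list $\cL=(\ell_1,\ldots,\ell_m)$ of rational
linear forms on $\bR^d$ whose only common zero is $0$. Its cone is
$K(\cL):=\{\xi\mid \ell_j(\xi)\geq0\ \forall j\}$. A set
$Y\subseteq\{1,\ldots,m\}$ is \emph{normal} if no nonzero $\xi\in K(\cL)$
satisfies $\ell_j(\xi)=0$ for all $j\in Y$. The least size of such a set is
$\nu(\cL)\leq m$. Through $t_j=\ell_j(\xi)$ we identify
\begin{equation}\label{eq:slack}
K(\cL)=\{t\in\bR^m_+\mid Bt=0\},
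\end{equation}
where $B$ is an integer matrix computable in polynomial time.

An \emph{elementary system} consists of a finite set $U$ of nonnegative
variables and of equations
\[
u=\sum_{u'\in X}u'\qquad (X\subseteq U\setminus\{u\},\ |X|\leq2),
\]
such that each variable occurs in at least one and at most three equations. It
\emph{represents} $\cL$ if $t_1,\ldots,t_m$ are among its variables and its
solutions $y\in\bR^U_+$ project onto $K(\cL)$.

\begin{lemma}\label{lem:elem}
From a pointed family one can compute in polynomial time two elementary systems
representing it, with the following properties.
\begin{itemize}
\item[(a)] In the first, every variable is determined by the equations as a
linear function of $t$.
\item[(b)] In the second, every variable $u$ has an index $j(u)$ such that $u$
vanishes in all solutions in which $t_{j(u)}$ vanishes.
\end{itemize}
\end{lemma}
\begin{proof}
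Put $t_{j,0}:=t_j$. The equations $t'_{j,r}=t_{j,r}$ and
$t_{j,r+1}=t_{j,r}+t'_{j,r}$ give variables equal to $2^rt_j$. After binary
expansion, each row of $Bt=0$ reads $\sum_{u\in X}u=\sum_{u'\in X'}u'$, with
$X,X'$ disjoint sets of these variables.

For (a), introduce a new variable for the row and equate it to each side. For
(b), introduce new variables $g_{uu'}$ for the row, $(u,u')\in X\times X'$, with
\[
u=\sum_{u'\in X'}g_{uu'}\quad(u\in X),\qquad
u'=\sum_{u\in X}g_{uu'}\quad(u'\in X').
\]
These equations have a nonnegative solution if and only if the two sides of the
row have a common value $s$: take $g_{uu'}=uu'/s$, or $0$ if $s=0$. Since
$g_{uu'}\leq u$, we can put $j(g_{uu'}):=j(u)$.

In both systems, split the long equations by introducing their partial sums,
which are bounded by the left-hand variable. Finally, if $u$ occurs in $r\geq0$
equations, introduce copies by $u^1=u$, $u^2=u^1$, \ldots, $u^{r+1}=u^r$, and
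use $u^i$ in the $i$th of the $r$ equations. These operations preserve (a) and
(b).
\end{proof}

\section{The case of regular set systems}\label{sec:reg}
\subsection{Width two}
Let $\cF$ consist of the prefixes $S_k$ and $T_k$, $0\leq k\leq n$, of two
orders $\sigma$ and $\tau$. Define a digraph $D(\cF)$ on $N$, possibly with
parallel arcs. For $1\leq k<n$, it has an arc $\sigma(k)\to\sigma(k+1)$
labelled $S_k$ and an arc $\tau(k+1)\to\tau(k)$ labelled $T_k$. For a digraph
$D$, let $\fas(D)$ be the least number of arcs meeting all directed cycles.
Equivalently, it is the least number of backward arcs in a linear order of the
vertices.

\begin{theorem}\label{th:two}
Let $\cF$ be regular of width at most two. Then $\cC(0)$ is linearly isomorphic
to the cone of nonnegative circulations of $D(\cF)$, its extremal rays are
generated by vectors in $\{0,\pm1\}^N$, and $\nu(\cF)=\fas(D(\cF))$. Computing
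$\nu(\cF)$ for these systems is NP-hard.
\end{theorem}
\begin{proof}
If $x(N)=0$, put the flow $x(S)$ on each arc labelled $S$. The net outflow at
$i$ is $x_i$ on the $\sigma$-arcs and $-x_i$ on the $\tau$-arcs, so we get a
circulation. Conversely, every circulation arises from the vector $x$ of its
net outflows on the $\sigma$-arcs. This gives the isomorphism. Extremal rays
correspond to directed cycles, whose net outflows are $0$ or $\pm1$. A
collection is normal if and only if the arcs it labels meet every directed
cycle. Two arcs with the same label lie on the same directed cycles, hence
$\nu(\cF)=\fas(D(\cF))$.

Computing $\fas(D)$ is NP-hard for connected loopless Eulerian digraphs
\cite{peph}. Since $\fas(D)=1+\min_a\fas(D-a)$, it suffices to construct, for
an arc $a$, a system with $\nu(\cF)=2\fas(D-a)$. Fix an Euler trail of $D-a$.
Replace each vertex, visited $d$ times by the trail, by a gadget with one red
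and one blue wire for each visit. Write down the list of all $d^2$ red--blue
pairs of wires $6d$ times. For each entry create a vertex lying on these two
wires, and let each wire traverse its vertices in the order of the list. The
gadget is acyclic. Every permutation of its wires is a product of at most $6d$
red--blue transpositions. Hence any matching of entrances to exits can be
routed along arc-disjoint paths.

Join the red wires in the order of the trail, and likewise the blue wires. This
gives a digraph $D'$ which is the union of two Hamiltonian paths. Contracting
the gadgets gives $D-a$ with every arc doubled. As the gadgets are acyclic,
$\fas(D')\leq2\fas(D-a)$.

For the converse we show that contracting one gadget does not increase $\fas$.
Fix a linear order of the current vertices. Form a bipartite graph in which an
arc entering the gadget is adjacent to an arc leaving it when the head of the
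latter is not after the tail of the former. By K\"onig's theorem this graph has
a matching and a vertex cover of the same size $r$. Routing the matching shows
that at least $r$ arcs incident with the gadget are backward. On the other
hand, the contracted vertex can be placed after the tails of all entering arcs
outside the cover and before the heads of all leaving arcs outside the cover.
It is then incident with at most $r$ backward arcs. Thus
$\fas(D')=2\fas(D-a)$.

Add a common first vertex and a common last vertex to the two paths, which does
not change $\fas$. Let $\sigma$ be the red order and $\tau$ the reverse of the
blue order. Then $\sigma(1)=\tau(n)$ and $\sigma(n)=\tau(1)$, so no nonempty
proper prefix of one is comparable with a nonempty proper prefix of the other.
The resulting system has exactly two maximal chains and is regular.
\end{proof}

\begin{example}\label{ex:1}
The system $\cF=\{\emptyset,1,3,12,23,123,1234\}$ is regular and weakly
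union-closed. It comes from the orders $1,2,3,4$ and $3,2,1,4$. The four
directed cycles of $D(\cF)$ give the extremal rays
\[
(1,0,0,-1),\quad(0,1,0,-1),\quad(0,0,1,-1),\quad(1,-1,1,-1).
\]
The last is not a transfer, and it violates the inequality of $2\in\tF$. This
contradicts Theorem~7 and Corollary~1 of \cite{gra}, in the numbering of the
arXiv version.
\end{example}

Width two remains a restricted case. By \cite{enss}, $\nu$ can be approximated
within a factor $O(\log n\log\log n)$. Moreover, a cone of dimension $d$
projects injectively onto some $d$ coordinates, so here it has at most $3^d$
extremal rays. The cone over a polygon with $28$ vertices therefore does not
occur.

\subsection{Width three}
\begin{theorem}\label{th:three}
From a pointed family $\cL$ one can compute in polynomial time regular set
systems $\cF_1,\cF_2$ of width at most three, each having the power set of its
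players as closure, such that
\begin{itemize}
\item[(i)] the cone $\cC(0)$ of $\cF_1$ is linearly isomorphic to $K(\cL)$;
\item[(ii)] $\nu(\cF_2)=\nu(\cL)$, and this minimum is attained by a nested
collection.
\end{itemize}
\end{theorem}

The proof has two steps. We first express an elementary system by zero sums on
the blocks of three partitions. We then order the blocks so that the prefix
inequalities force these sums to vanish. The functions $f_r$ below provide the
orders.

\begin{lemma}\label{lem:part}
From an elementary system one can compute in polynomial time a set $M$, three
partitions $\Pi_1,\Pi_2,\Pi_3$ of $M$, and functions
$f_1,f_2,f_3:M\to\mathbb Z$ as follows. Each element of $M$ is a positive or a
negative copy of a variable, and each variable has at least four copies. For
$y\in\bR^U$, let $x^y$ give $y_u$ to the positive and $-y_u$ to the negative
copies of $u$.
\begin{enumerate}
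\item Each block of $\Pi_1$ or $\Pi_2$ consists of a positive and a negative
copy of one variable. Each block of $\Pi_3$ consists of one copy of each
variable of an equation, the two sides having opposite signs.
\item A vector has sum zero on all blocks if and only if it equals $x^y$ for
some $y\in\bR^U$ satisfying the equations.
\item The blocks of $\Pi_r$ are exactly the level sets of $f_r$, and
$f_1+f_2+f_3=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $M$ consist of the tuples $(e,u,\alpha,\beta)$, where $u$ occurs in the
equation $e$ and $\alpha,\beta\in\{0,1\}$. This is a copy of $u$. Its sign is
$(-1)^{\alpha+\beta}$ if $u$ is the left side of $e$, and the opposite
otherwise. The blocks of $\Pi_3$ are obtained by fixing $(e,\alpha,\beta)$.

Let $u$ occur in $e_1,\ldots,e_d$. List the pairs $(e,\beta)$ as
\[
(e_1,0),\ldots,(e_d,0),(e_1,1),\ldots,(e_d,1).
\]
The $i$th pair determines a positive copy $u_i^+$ and a negative copy $u_i^-$.
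The blocks of $\Pi_1$ are the sets $\{u_i^+,u_i^-\}$ and those of $\Pi_2$ the
sets $\{u_i^-,u_{i+1}^+\}$, with indices modulo $2d$. Zero sums on these blocks
mean that the vector is some $x^y$. Zero sums on $\Pi_3$ are then the
equations. This proves 1 and 2.

Choose pairwise distinct powers of $10$, denoted by $a_e,b_e,c_e$ for the
equations and $\omega_u$ for the variables. Combinations of these numbers with
integer coefficients between $-2$ and $2$ are equal only if their coefficients
are equal. Put
\[
f_3(e,u,\alpha,\beta):=a_e+\alpha b_e+\beta c_e.
\]
Its level sets are the blocks of $\Pi_3$. For a fixed variable $u$, let
$\delta_i:=f_3(u_i^+)-f_3(u_i^-)$. For $i\leq d$ we have $\delta_i=\pm b_{e_i}$
and $\delta_{d+i}=-\delta_i$. Define $f_2$ on $\{u_i^-,u_{i+1}^+\}$ as
$\omega_u+\delta_1+\cdots+\delta_i$; the values for $i=0$ and $i=2d$ agree.
This value determines $u$. The numbers $b_e$ occurring in it are those of
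$e_1,\ldots,e_i$ if $1\leq i\leq d$, and those of $e_{i-d+1},\ldots,e_d$ if
$d<i\leq2d$, so it also determines $i$.

Finally put $f_1:=-f_2-f_3$. Since $f_2(u_i^-)-f_2(u_i^+)=\delta_i$, we have
$f_1(u_i^+)=f_1(u_i^-)$. The coefficients of the numbers $\omega_u,a_e,c_e$ in
$f_1$ determine $(u,e,\beta)$, hence the block of $\Pi_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:three}]
Take an elementary system representing $\cL$ and apply Lemma~\ref{lem:part}.
For $r=1,2,3$, let $\sigma_r$ order $M$ by decreasing $f_r$, with the positive
copies first in each block. Add three players $\mu_1,\mu_2,\mu_3$, and let
$\cF$ consist of $\emptyset$ and the sets
\[
\{\mu_r\}\cup P\quad(P\text{ a prefix of }\sigma_r),\qquad
M\cup I\quad(\emptyset\neq I\subseteq\{\mu_1,\mu_2,\mu_3\}).
\]
This is the union of the chains of the three orders
$\mu_r,\sigma_r,\mu_{r+1},\mu_{r+2}$, with indices modulo $3$.

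To prove regularity, we check that if $S\subsetneq T$ are feasible, some player
of $T\setminus S$ can be added to $S$. This is clear if $S=\emptyset$ or
$S\supseteq M$. If $S=\{\mu_r\}\cup P$ with $P\neq M$, then $T$ either lies on
the same chain or contains $M$, so the next player of $\sigma_r$ can be added.

Let $x\in\cC(0)$. Both $\{\mu_r\}$ and its complement are feasible, so
$x_{\mu_r}=0$. Hence $x(M)=0$, and $x(P)\geq0$ for all prefixes $P$. Each $f_r$
is a constant plus a combination, with strictly positive coefficients, of the
indicators of those proper prefixes of $\sigma_r$ that are unions of blocks.
Since $\sum_{i\in M}(f_1+f_2+f_3)(i)\,x_i=0$, the vector $x$ has sum zero on
all these prefixes, and so on all blocks. Thus $x=x^y$ on $M$, where $y$
satisfies the equations. A prefix of $\sigma_1$ ending with a positive copy of
$u$ has sum $y_u$, so $y\geq0$.

Conversely, let $y\geq0$ be a solution. Along each block, the prefix sums of
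$x^y$ rise from $0$ to some $y_u$ and fall back to $0$. For $\Pi_3$, this $u$
is the left side of the equation. Extending $x^y$ by zero on the $\mu_r$, we
obtain
\[
\cC(0)=\{x^y\mid y\text{ a solution}\}.
\]
Moreover, each $S\in\cF$ has a variable $u(S)$ such that
\begin{equation}\label{eq:dom}
0\leq x^y(S)\leq y_{u(S)}\quad\text{for all solutions }y.
\end{equation}
A nonzero $x^y$ has at least four nonzero components. So there is no transfer,
and $\tF=2^N$.

The system of Lemma~\ref{lem:elem}(a) now gives (i). For (ii), use the system
of Lemma~\ref{lem:elem}(b). Let $Y$ be normal for $\cL$. For each $j\in Y$,
take a set of the first chain that ends with a positive copy of $t_j$. These
sets are nested, and their equalities force $t_j=0$ for $j\in Y$. Hence $t=0$,
and $y=0$ by (b). Conversely, let $\cN$ be normal and put
$Y:=\{j(u(S))\mid S\in\cN\}$. A nonzero $t\in K(\cL)$ vanishing on $Y$ would
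extend to a solution $y$, and by (b) and (\ref{eq:dom}) we would have
$0\neq x^y\in\cC_\cN(0)$. So $Y$ is normal, and $|Y|\leq|\cN|$.
\end{proof}

In particular, a regular system can need arbitrarily many equalities when its
closure needs none.

\begin{remark}
Every nonempty polyhedron $Q=\{\xi\mid\ell_j(\xi)\geq\gamma_j\ \forall j\}$ is
linearly isomorphic to the core of a game on $\cF_1$. Indeed, $x^y(S)$ is a
linear form in $\xi$ which is nonnegative on $K(\cL)$, hence bounded below on
$Q$. Let $v(S)$ be its minimum on $Q$. The sets used above to force the zero
sums have worth $0$, so every core element is again some $x^y$, and the
remaining inequalities define $Q$. Thus the bounded core of \cite{grsu}, the
union of the bounded faces, is equally unconstrained.
\end{remark}

\subsection{The Weber set}
Let $\cF$ be regular, and let $\cN=\{N_1\subset\cdots\subset N_q\}$ be a nested
normal collection, with $N_0:=\emptyset$ and $N_{q+1}:=N$. The \emph{marginal
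vector} of a maximal chain is the vector that agrees with $v$ on the chain. The
\emph{restricted Weber set} $\cW_\cN(v)$ is the convex hull of the marginal
vectors of the maximal chains of $\cF$ containing $\cN$. It is shown in
\cite{gra} that $\cC_\cN(v)\subseteq\cW_\cN(v)$ on distributive lattices, and
that this can fail on regular systems.

\begin{theorem}\label{th:weber}
For $\cF$ and $\cN$ as above, $\cC_\cN(v)\subseteq\cW_\cN(v)$ holds for all
games $v$ if and only if every set $S$ with $N_k\subseteq S\subseteq N_{k+1}$
for some $k$ is feasible.
\end{theorem}
\begin{proof}
($\Leftarrow$) The restriction of $x\in\cC_\cN(v)$ to $N_{k+1}\setminus N_k$
lies in the core of the classical game $T\mapsto v(N_k\cup T)-v(N_k)$, hence in
its Weber set \cite{web}. The product of these Weber sets is $\cW_\cN(v)$.

($\Rightarrow$) Suppose such a set $S$ is not feasible, and let $v(T):=|T|^2$.
For any order on $N$, the vector giving $1,3,\ldots,2n-1$ to the successive
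players satisfies $x(T)\geq|T|^2$, with equality exactly on the prefixes. An
order having $S$ and all the $N_k$ as prefixes thus gives $x\in\cC_\cN(v)$ with
$x(S)=|S|^2$. Every marginal vector of $\cF$ gives $S$ strictly more, so
$x\notin\cW_\cN(v)$.
\end{proof}

\section{The case of weakly union-closed systems}\label{sec:wuc}
\subsection{Nested collections}
Example~\ref{ex:1} shows that these systems can have extremal rays other than
transfers. For a large class of collections, such rays can nevertheless be
ignored.

\begin{theorem}\label{th:rigid}
Let $\cN\subseteq\cF$, and suppose that $\cF$ and $\cN\cup\{N\}$ are weakly
union-closed. Then $\cN$ is normal if and only if it kills all transfers. In
particular, this holds for every nested collection in a weakly union-closed
system.
\end{theorem}
\begin{proof}
Necessity is clear. Suppose that $\cN$ kills all transfers, and let
$x\in\cC_\cN(0)$. For a player $j$, put $\uparrow\!j:=\{i\mid i\geq j\}$. Its
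complement is the union of the feasible sets avoiding $j$, hence a disjoint
union of feasible sets. Therefore
\begin{equation}\label{eq:up}
x(\uparrow\!j)\leq0.
\end{equation}

Group into one \emph{class} the players that belong to the same members of
$\cN$. Every union of members of $\cN$ is a disjoint union of members of
$\cN\cup\{N\}$, so $x$ has sum zero on it and on its complement. By
inclusion--exclusion, $x$ has sum zero on each class.

Let $d(j)$ be the number of members of $\cN$ containing $j$. It is constant on
classes. If $i>j$, then $d(i)<d(j)$, because the transfer $1_j-1_i$ is killed.
We prove $x_j=0$ by induction on $d(j)$. If $x$ vanishes on the players with a
smaller value of $d$, then (\ref{eq:up}) gives $x_j\leq0$ throughout the class
of $j$. The class has sum zero, so $x$ vanishes on it.
\end{proof}

\begin{corollary}\label{cor:exp}
Let $\cF$ be weakly union-closed, and let $\rho$ be the least number of
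feasible sets that kill all transfers. Then $\rho\leq\nu(\cF)\leq2^\rho-1$, and
the upper bound is attained for every $\rho$. In particular, $\cC(0)=\{0\}$ if
and only if $\tF=2^N$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:rigid} to the feasible unions of nonempty subfamilies of
the $\rho$ sets. For sharpness, take as players the subsets $J$ of
$\{1,\ldots,r\}$, and put $S_a:=\{J\mid a\in J\}$. Let $\cF$ consist of $N$ and
all unions of the $S_a$. The $r$ sets $S_a$ kill all transfers. By
inclusion--exclusion, the indicators of the $2^r$ nonempty feasible sets span
$\bR^N$, so they form a basis. Hence $\cC(0)$ is simplicial and
$\nu(\cF)=2^r-1$, which forces $\rho=r$.
\end{proof}

Let $\min(T)$ be the set of minimal players of $T$. For a nonempty $S\in\cF$,
let $\varphi(S)$ be the largest feasible set $T$ with
$S\subseteq T\subseteq S\cup\min(N\setminus S)$. It exists because any two such
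sets intersect.

\begin{quote}
{\sc Algo 1}
\begin{description}
\item[Step 0] If $\min(N)=N$, output the empty collection and stop.
\item[Step 1] For each maximal nonempty feasible subset $S$ of $\min(N)$,
compute $S,\varphi(S),\varphi^2(S),\ldots$ until the sequence stops growing.
\item[Step 2] Output a shortest sequence that reaches $N$, without its last
term. If no sequence reaches $N$, report failure.
\end{description}
\end{quote}

\begin{theorem}\label{th:algo}
On a weakly union-closed system, {\sc Algo 1} finds in polynomial time a
smallest nested normal collection. It fails only if no nested normal collection
exists.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:rigid}, a chain
$\emptyset=N_0\subset N_1\subset\cdots\subset N_{q+1}=N$ of feasible sets is
normal if and only if each $N_{k+1}\setminus N_k$ is an antichain. As feasible
sets are downsets, this means $N_1\subseteq\min(N)$ and
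$N_{k+1}\subseteq\varphi(N_k)$ for $k\geq1$. So the output is normal.

The map $\varphi$ is monotone. Indeed, if $S\subseteq S'$, then
$\varphi(S)\cup S'$ is feasible and lies between $S'$ and
$S'\cup\min(N\setminus S')$. Given a normal chain with $q\geq1$, let
$S\supseteq N_1$ be one of the sets of Step 1. By induction
$N_{k+1}\subseteq\varphi^k(S)$, so $\varphi^q(S)=N$ and the output has at most
$q$ members. The sets of Step 1 are disjoint, so $\varphi$ is evaluated at most
$n^2$ times.
\end{proof}

On a distributive lattice, {\sc Algo 1} returns the collection of Grabisch and
Xie \cite{grxi}. On an antimatroid it never fails, since every maximal chain is
normal.

\subsection{Antimatroids}
We now show that Theorem~\ref{th:rigid} does not extend to two arbitrary sets.

\begin{theorem}\label{th:anti}
There is an absolute constant $h$ with the following property. From a pointed
family $\cL$ of $m$ forms one can compute in polynomial time antimatroids
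$\cF_1,\cF_2$, whose posets $(N,\leq)$ have height at most one, such that
\begin{itemize}
\item[(i)] two members $A,A'$ of $\cF_1$ kill all transfers, and
$\cC_{\{A,A'\}}(0)$ is linearly isomorphic to $K(\cL)$;
\item[(ii)] $\nu(\cL)\leq\nu(\cF_2)\leq\nu(\cL)+2\lceil\sqrt{hm}\,\rceil$.
\end{itemize}
The same holds for convex geometries.
\end{theorem}

By complementation it suffices to construct convex geometries. We first encode
the cone in a family closed under intersection. Take the elementary system of
Lemma~\ref{lem:elem}(a), and write each equation as two inequalities. An
inequality $c$ has the form
\[
\sum_{u\in X_c}u\leq\sum_{u\in X'_c}u,\qquad X_c\cap X'_c=\emptyset.
\]
Let $U_c$ be the set of variables of all equations that share a variable with
$c$, so that $|U_c|\leq15$. Let $H$ consist of three players $p_u,q_u,q'_u$ for
each variable and of one further player $o$. Put
\begin{gather*}
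A:=\{p_u,q_u\mid u\in U\},\qquad A':=\{p_u,q'_u\mid u\in U\},\\
S_c:=\{p_u\mid u\in U_c\}\cup\{q_u\mid u\in U_c\setminus X'_c\}
\cup\{q'_u\mid u\in X_c\}.
\end{gather*}
Let $\cH$ be the closure under intersection of $\emptyset,H,A,A'$, the sets
$S_c$, and the pairs $\{p_u,q_u\}$ and $\{p_u,q'_u\}$. Apart from $H,A,A'$ and
$A\cap A'$, its members have at most $45$ players. So $\cH$ has polynomial
size, and its chains have at most $49$ members. For a solution $y$, define
$z^y\in\bR^H$ by
\[
z^y_{p_u}=y_u,\qquad z^y_{q_u}=z^y_{q'_u}=-y_u,\qquad z^y_o=\sum_{u\in U}y_u.
\]

\begin{lemma}\label{lem:local}
The vectors $z\in\bR^H$ with $z(T)\geq0$ for all $T\in\cH$ and
$z(H)=z(A)=z(A')=0$ are exactly the vectors $z^y$.
\end{lemma}
\begin{proof}
Let $z$ satisfy the conditions. Since $\{p_u\}\in\cH$, we have
$y_u:=z_{p_u}\geq0$. The sets $A$ and $A'$ are partitioned by pairs belonging
to $\cH$, so $z_{q_u}=z_{q'_u}=-y_u$. Then $z(S_c)\geq0$ is the inequality $c$,
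and $z(H)=0$ determines $z_o$.

Conversely, $z^y$ has sum zero on $H,A,A'$. Let $T\in\cH$, $T\neq H$. Then
$o\notin T$, and $T$ contains $p_u$ whenever it contains $q_u$ or $q'_u$. A
variable $u$ therefore contributes $-y_u$ to $z^y(T)$ if its three players lie
in $T$, and $0$ or $y_u$ otherwise. We may assume that some variable $u$ is of
the first kind. Then $T$ is an intersection of sets $S_c$ with $u\in X_c$. Fix
one such $c$. All variables of the first kind lie in $X_c$. For $w\in X'_c$,
the player $p_w$ lies in each of the intersected sets, because their
inequalities share $u$ with $c$, whereas $q_w,q'_w\notin S_c$. Hence
\[
z^y(T)\geq\sum_{w\in X'_c}y_w-\sum_{w\in X_c}y_w\geq0.\qedhere
\]
\end{proof}

The next lemma completes such a family to a convex geometry, while keeping
control of the added sets.

\begin{lemma}\label{lem:compl}
Let $\cZ$ be a set system on $N=\{1,\ldots,n\}$ that is closed under
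intersection and has no chain of more than $h$ members. Let $\cF$ consist of
the sets
\begin{equation}\label{eq:seq}
S=\{i\mid i\in Z_i\},\qquad
Z_1\supseteq Z_2\supseteq\cdots\supseteq Z_n,\quad Z_i\in\cZ.
\end{equation}
Then $\cF$ is a convex geometry containing $\cZ$, and $|\cF|\leq(n|\cZ|)^h$.
\end{lemma}
\begin{proof}
Constant sequences give $\cZ$. Intersecting two sequences term by term gives
the intersection of their sets. If $i$ is the first player outside $S$,
replacing $Z_1,\ldots,Z_i$ by $N$ gives $S\cup\{i\}$. A sequence is determined
by its at most $h$ values and the indices where they first occur.
\end{proof}

One difficulty remains for (ii). By Corollary~\ref{cor:exp}, a system as in (i)
has $\nu\leq3$: the equality for $A\cap A'$ removes the whole cone. We
therefore arrange $k^2$ copies of $H$ in a grid. The equalities for $A$ and
$A'$ can then be imposed on all copies by $2k$ sets, whereas the intersection
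of two of these sets affects only one copy.

\begin{proof}[Proof of Theorem~\ref{th:anti}]
Let $G:=\{1,\ldots,k\}^2$ and $N:=G\times H$, and call the sets $\{g\}\times H$
\emph{cells}. Let $\cZ$ consist of $N$ and the following sets:
\begin{itemize}
\item the \emph{local} sets $\{g\}\times T$, for $g\in G$ and $T\in\cH$;
\item $L\times A$ for each row $L$ of $G$, and $L\times A'$ for each column
$L$;
\item $L\times\{p_{t_j}\}$ for $1\leq j\leq m$, where $L$ is a row, a column,
or $G$.
\end{itemize}
Each of these sets has a trace in $\cH$ on every cell. Two distinct rows or
columns meet in at most one point of $G$, and $p_{t_j}\in A\cap A'$. It follows
that $\cZ$ is closed under intersection. A chain has at most three members that
are not local, so we can take $h=52$.

Number the players cell by cell. Within a cell, put $o$ and the $p_u$ before
the $q_u$ and $q'_u$. Let $\cF$ be the convex geometry of
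Lemma~\ref{lem:compl}; it can be listed in time polynomial in $k$ and the size
of $\cL$. In each cell, the sets $\{p_u\}$, $\{p_u,q_u\}$ and $\{p_u,q'_u\}$
are feasible. So is $\{o\}\cup\{p_u\mid u\in U\}$, by a sequence that passes
from the cell to $\emptyset$. Hence the players $p_u$ are minimal, and no other
player lies strictly below anyone. The poset has height at most one.

We claim that a vector $x$ equal to some $z^y$ on one cell, and zero elsewhere,
belongs to $\cC(0)$. Let $S$ be given by (\ref{eq:seq}), and let $i$ be the
first player of type $q$ or $q'$ in that cell. Before $i$, the set $S$ contains
every player of $Z_i$, and $x$ is nonnegative. From $i$ on, the set $S$
contains only players of $Z_i$, and $x$ is nonpositive. So
$x(S)\geq x(Z_i)\geq0$ by Lemma~\ref{lem:local}, which proves the claim.

For (i), take $k=1$. By the claim and Lemma~\ref{lem:local},
$\cC_{\{A,A'\}}(0)$ consists of the vectors $z^y$, so it is isomorphic to
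$K(\cL)$. A nonzero $z^y$ has at least four nonzero components, so all
transfers are killed.

For (ii), take $k=\lceil\sqrt{hm}\,\rceil$. Let $Y$ be normal for $\cL$. Let
$\cN$ consist of the $2k$ sets $L\times A$ and $L\times A'$ above and of the
sets $G\times\{p_{t_j}\}$, $j\in Y$. Each of these sets, and also $N$, is
partitioned by local sets. So every $x\in\cC_\cN(0)$ has sum zero on $H$, $A$,
$A'$ and $\{p_{t_j}\}$, $j\in Y$, in every cell. By Lemma~\ref{lem:local}, $x$
is given on each cell by a solution with $t_j=0$ for $j\in Y$. This solution is
zero, which proves the upper bound.

For the lower bound, let $\cN\subseteq\cF$ with $|\cN|<\nu(\cL)$, and fix a
sequence (\ref{eq:seq}) for each $S\in\cN$. Say that $S$ \emph{marks} a cell if
its sequence is not constant on the players of the cell, or has a nonempty
local term contained in the cell. At most $h-1$ cells are marked for the first
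reason, and at most one for the second. Since $h|\cN|<hm\leq k^2$, some cell is
not marked by any $S\in\cN$.

On this cell, the trace of each $S\in\cN$ is $\emptyset$, $H$, $A$, $A'$, or a
singleton $\{p_{t_j}\}$. Fewer than $\nu(\cL)$ indices $j$ occur, so there is a
nonzero solution $y$ in which all these $t_j$ vanish. The vector equal to $z^y$
on this cell and zero elsewhere lies in $\cC(0)$ by the claim, and has sum zero
on every member of $\cN$. Thus $\cN$ is not normal.
\end{proof}

\section{The general case}\label{sec:gen}
Given rational vectors $a_1,\ldots,a_m$, let {\sc MinULR} be the problem of
minimizing, over all vectors $w$, the number of violated inequalities among
$\langle a_j,w\rangle>0$. Unless $\mathrm P=\mathrm{NP}$, the least number of
violated strict linear inequalities cannot be approximated in polynomial time
within any constant factor \cite{abss,amka}. The homogeneous form is no
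restriction: add a variable $w_0$ for the constant terms and repeat $w_0>0$
more than $m$ times.

\begin{corollary}\label{cor:gen}
The following problems are polynomial-time equivalent: computing the optimum of
{\sc MinULR}, and computing $\nu(\cF)$ for arbitrary set systems, for regular
systems of width at most three, for antimatroids, and for convex geometries.
Approximation ratios for the optimal value transfer between them, up to a
factor $2$ and a polynomial change of input size. In particular, none of them
has a polynomial-time constant-factor approximation unless
$\mathrm P=\mathrm{NP}$.
\end{corollary}
\begin{proof}
Let $a_1,\ldots,a_m$ be the columns of $B$ in (\ref{eq:slack}). A set $Y$ is
normal if and only if the $a_j$, $j\notin Y$, have no nontrivial nonnegative
dependence. By Gordan's theorem, this means that the inequalities
$\langle a_j,w\rangle>0$, $j\notin Y$, have a common solution. Every rational
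matrix defines a pointed family, namely the coordinates on its kernel. So {\sc
MinULR} is the problem of computing $\nu(\cL)$.

For a set system, the forms $x(S)$ on the hyperplane $x(N)=0$ either are a
pointed family with the same $\nu$, or have a nonzero common zero, in which
case $\nu(\cF)=\infty$. Conversely, Theorem~\ref{th:three}(ii) reduces pointed
families to width three with the same optimum.

For antimatroids and convex geometries, apply Theorem~\ref{th:anti}(ii) to
$R:=25hm$ copies of $\cL$ in disjoint sets of variables. The copies together
have optimum $R\,\nu(\cL)$, and $2\lceil\sqrt{hRm}\,\rceil=2R/5$. Hence
\[
R\,\nu(\cL)\leq\nu(\cF)<R\,(\nu(\cL)+1).
\]
Thus $\nu(\cL)=\lfloor\nu(\cF)/R\rfloor$. The case $\nu(\cL)=0$ is recognized
by linear programming, and otherwise $\nu(\cF)/R$ lies between $\nu(\cL)$ and
$2\nu(\cL)$.
\end{proof}

For nested collections the two families differ. Finding a smallest one takes
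polynomial time on weakly union-closed systems by Theorem~\ref{th:algo}, and
remains as hard as {\sc MinULR} on regular systems by
Theorem~\ref{th:three}(ii). We do not know the best possible additive term in
Theorem~\ref{th:anti}(ii), and we have not treated Weber sets on systems that
are not regular.

\end{document}
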